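# A Quasi-Polynomial Smoothed Bound for a Global Newton Method in Nonmonotone Quadratic Games with Shared Constraints and Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash games with $n$ nonnegative variables and $m$ shared convex constraints, without any monotonicity assumption. We require that the feasible set lie in the unit simplex, that the origin have unit slack in the shared constraints, and that the data be bounded entrywise. This class contains all bimatrix games. Each marginal cost and each capacity is lowered by an independent truncated exponential amount of at most $\varepsilon\le 1/2$.

For quadratic costs and linear constraints, we equip the nonsmooth Newton method of von Heusinger, Kanzow and Fukushima with an explicit starting point and with the sign and step length rules of the global Newton method. It then finds an exact normalized equilibrium of the perturbed game, and hence a $3\varepsilon$-equilibrium of the given game, in $p^{O(\varepsilon^{-2}\ln p\,\ln\ln p)}$ expected iterations, where $p=n+m$. The method follows Lemke's path, for which we know of no earlier subexponential bound on this class.

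For smooth nonlinear data, the same quantity bounds the expected number of normalized equilibria and of smooth arcs of the path. For the number of equilibria we prove a matching lower bound for fixed $\varepsilon$ and large $n$, including the factor $\ln\ln p$.

**Key Words:** Generalized Nash equilibrium problem; Normalized equilibrium; Global Newton method; Computable generalized Jacobian; Lemke's method; Smoothed analysis; Number of equilibria

## 1 Introduction

In a *generalized Nash equilibrium problem* with shared constraints, each of $N$ players controls a block $x^\nu$ of a vector $x\in\mathbb R^n$. Taking the remaining blocks $x^{-\nu}$ as given, player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X .$$

A *normalized equilibrium* (NoE) is a point at which all these problems are solved with one common multiplier vector. Rosen [21] proved existence under convexity and compactness, and uniqueness under a strict monotonicity condition.

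Von Heusinger, Kanzow and Fukushima [17] described the NoEs as the fixed points of a regularized best response map. They applied Newton's method to this fixed point equation, using the computable generalized Jacobian of [27], and proved fast local convergence. They closed by asking for a globalization.

One was given in [12] by means of a merit function, whose stationary points are equilibria under conditions of monotonicity type. Without such conditions, the classical approach is to follow a path, as in Lemke's method [18, 24] and the global Newton method [8, 25, 16]. Such methods come with termination proofs, but their iteration counts are usually bounded only by the number of active sets. See [6] for a recent example in the monotone case.

For nonmonotone games, most of what is known about path lengths is negative. The Lemke–Howson path can be exponentially long [23], and computing the end point of several homotopies is PSPACE-complete [15]. Random perturbations make the simplex method polynomial [26, 3, 2], but they do not have this effect for games. Unless PPAD has randomized polynomial algorithms, no method for bimatrix games has polynomial smoothed complexity [10], even if every payoff entry receives independent noise of constant size [7].

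The positive results concern other algorithms. Enumeration of sparse strategies finds an $\varepsilon$-equilibrium of a bimatrix game in time $n^{O(\varepsilon^{-2}\ln n)}$ [19], and there are fast algorithms for completely random games [5, 11].

The purpose of this paper is to show that path following itself is quasi-polynomial once the marginal costs and the capacities are perturbed by at most $\varepsilon$. We assume that $X$ is given by $x\ge0$ and $m$ convex constraints, that it lies in the unit simplex, and that the origin has unit slack in the $m$ constraints. The cost data are bounded entrywise by one and the constraint data by $\beta$ (Assumption 2.1). Put $p:=n+m$, $\ell:=\ln(2p)$ and

$$\Lambda:=\exp\big(C_0\,\beta^2\varepsilon^{-2}\ell^2\ln\ell\big),\tag{1}$$

where $C_0$ is a sufficiently large absolute constant. For the perturbation in Definition 2.2 we prove the following.

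1. For quadratic costs and linear constraints, a globalization of the method of [17] finds an exact NoE of the perturbed game in at most $\Lambda$ expected iterations (Theorem 4.3).
2. For three times continuously differentiable data, $\Lambda$ bounds the expected number of NoEs and of smooth arcs of the homotopy path (Corollary 3.5).
3. For $\beta=1$, fixed $\varepsilon$ and large $n$, the bound on the number of NoEs is sharp up to the value of $C_0$ (Theorem 5.1).

No second-order condition or condition number enters. For fixed $\beta$ and $\varepsilon$, the iteration bound nearly matches Rubinstein's conditional lower bound [22], which applies to all algorithms.

The path we follow is classical; the contribution is the bound on its length. The proof uses three known ideas: counting solutions by an integral formula, as McLennan [20] did for random games; sparse approximation by sampling, due to Maurey and used for games in [1, 19]; and bounding a sum of likelihoods by a sequential predictor [9, Chapter 9]. The main new step is Lemma 3.3, which controls the sum over all exponentially many active sets. Exponential perturbations within a prescribed tolerance were used for linear programs in [2].

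Section 2 defines the perturbed game and the path. Section 3 counts equilibria and breakpoints, and Section 4 analyzes the Newton method. Section 5 treats lower bounds, and Section 6 contains final remarks.

Our notation is as follows. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $u^+,u^-\ge0$ for the positive and negative parts of $u$. The adjugate of a square matrix $H$ is $\operatorname{adj}(H)$, so that $H\operatorname{adj}(H)=\det(H)I$. A norm without subscript is Euclidean. Since $p\ge2$, we have $\ell\ge\ln4>1$.

## 2 Normalized Equilibrium and the Perturbed Game

Let $\Theta(x)\in\mathbb R^n$ be the vector with blocks $\nabla_{x^\nu}\theta_\nu(x)$. All games in this paper satisfy the following assumption.

**Assumption 2.1** *(a) The functions $\theta_\nu$ and $g_1,\dots,g_m$ are three times continuously differentiable. Each $\theta_\nu$ is convex in $x^\nu$, each $g_i$ is convex with $g_i(0)=0$, and*

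$$X:=\{x\ge0\mid g_i(x)\le1,\ i=1,\dots,m\}\subseteq\{x\mid \|x\|_1\le1\}.$$

*(b) We have $\|\Theta(0)\|_\infty\le1$. On $\{x\ge0\mid\|x\|_1\le6\}$, all partial derivatives of orders one and two of each $\Theta_j$ have modulus at most $1$, and all partial derivatives of orders one to three of each $g_i$ have modulus at most $\beta$, where $\beta\ge1$.*

If $\Theta(x)=Mx+q$ and $g(x)=Bx$, then (b) says that $|M_{ij}|\le1$, $|q_j|\le1$ and $|B_{ij}|\le\beta$. The matrix $M$ may be indefinite, with eigenvalues of order $n$. The scaling is nevertheless a restriction. A shared budget $\mathbf 1^Tx\le1$ has $\beta=1$, whereas a constraint $x_j\le1/n$ has $\beta=n$ and makes (1) uninformative.

We use equal Rosen weights, since other weights can be absorbed into the costs. A point $x\in X$ is called a *$\delta$-NoE* if

$$\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]\le\delta\qquad\text{for all }y\in X.$$

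**Definition 2.2** *Let $0<\varepsilon\le1/2$ and $\sigma:=\varepsilon/\ell$. Let $\xi_1,\dots,\xi_p$ be independent exponential variables with mean $\sigma$, each conditioned to lie in $[0,\varepsilon]$. In the* perturbed game, *the owner of each variable $x_j$ has the additional cost $-\xi_jx_j$, and the shared constraints are $g_i(x)\le1-\xi_{n+i}$.*

To obtain a homotopy, we also charge a tax $tx_j$ on every variable, where $t\ge0$. Put $z:=(x,\lambda)\in\mathbb R^p$ and

$$G(z):=\begin{pmatrix}\Theta(x)+\sum_{i}\lambda_i\nabla g_i(x)\\ \mathbf 1-g(x)\end{pmatrix},\qquad d:=\begin{pmatrix}\mathbf 1\\0\end{pmatrix}.\tag{2}$$

Then $x$ is a NoE of the perturbed game with tax $t$ if and only if, for some $\lambda$,

$$z\ge0,\qquad w:=G(z)+td-\xi\ge0,\qquad z^Tw=0.\tag{3}$$

A solution $(z,t)$ of (3) is called a *breakpoint* if $z_i=w_i=0$ for some $i$.

**Lemma 2.3** *Let $\xi\in[0,\varepsilon]^p$, and let $(z,t)$ solve (3) with $t\ge0$.*

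*(a) We have $\|z\|_1\le6$. If $t\ge3$, then $z=0$.*

*(b) If $t=0$, then $x$ is a $3\varepsilon$-NoE of the unperturbed game.*

**Proof.** (a) Write $\xi':=(\xi_1,\dots,\xi_n)$. Since $\xi\ge0$, we have $x\in X$, and hence $\|x\|_1\le1$ and $\|\Theta(x)\|_\infty\le2$. If $\lambda_i>0$, convexity gives $\nabla g_i(x)^Tx\ge g_i(x)=1-\xi_{n+i}\ge1/2$. Complementarity therefore yields

$$\tfrac12\|\lambda\|_1\le\sum_i\lambda_i\nabla g_i(x)^Tx=-x^T\big(\Theta(x)+t\mathbf 1-\xi'\big)\le\big(\tfrac52-t\big)\|x\|_1 .$$

Both claims follow.

(b) Let $y\in X$. By convexity, $y':=(1-\varepsilon)y$ is feasible for the perturbed game, so (3) implies $(\Theta(x)-\xi')^T(x-y')\le0$. Thus

$$\sum_\nu\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]\le\Theta(x)^T(x-y)\le\xi'^T(x-y')-\varepsilon\,\Theta(x)^Ty\le3\varepsilon .\qquad\square$$

We next recall the standard path structure, cf. [13]. With $u:=z-w$, system (3) becomes

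$$\Phi(u,t):=G(u^+)+td-u^-=\xi .$$

For a closed orthant $O\subseteq\mathbb R^p$, let $\Gamma_O$ be the set of solutions in $O\times[0,3]$.

**Proposition 2.4** *The following statements hold almost surely.*

*(a) Each $\Gamma_O$ is a finite disjoint union of smooth arcs and closed curves. It meets the boundary of $O\times[0,3]$ exactly in the end points of the arcs. These lie in relative interiors of facets, and the arcs meet the facets transversally.*

*(b) There is a chain of distinct arcs, joined at breakpoints with $0<t<3$, that leads from $(z,t)=(0,3)$ to a solution with $t=0$.*

**Proof.** (a) On $O\times[0,3]$, the map $\Phi$ agrees with a $C^2$ map from $\mathbb R^{p+1}$ to $\mathbb R^p$. By Sard's theorem, $\xi$ is almost surely a regular value of its restriction to the relative interior of every face. In particular, faces of dimension less than $p$ contain no solution. The set $\Gamma_O$ is compact by Lemma 2.3, and the implicit function theorem gives the claim.

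(b) By (a), a breakpoint has $0<t<3$ and exactly one vanishing component $u_i$. It is thus an end point of exactly two arcs. A solution with $t\in\{0,3\}$ is an end point of exactly one arc. The point $z=0$ solves (3) for $t=3$ and is the only such solution. Hence the chain starting there ends at $t=0$. $\square$

## 3 Counting Equilibria and Breakpoints

Up to Corollary 3.5, we consider (3) for a general map $G$, vector $d$ and noise $\xi$. Let $\Delta:=\{z\in\mathbb R^p\mid z\ge0,\ \|z\|_1\le\rho\}$ with $\rho>0$.

**Assumption 3.1** *(a) The map $G$ is twice continuously differentiable. For some $L\ge1$, its first partial derivatives are bounded in modulus on $\Delta$ by $L$, and its second partial derivatives by $L/\rho$. Moreover, $\|d\|_\infty\le1$.*

*(b) The variables $\xi_i$ are independent. Their densities $f_i$ and tails $T_i(v):=\Pr(\xi_i>v)$ satisfy $f_i\le T_i/\sigma$.*

Part (b) implies that $T_i>0$ and that $\ln T_i$ is Lipschitz continuous with constant $1/\sigma$. We put

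$$K:=\max\{L\rho/\sigma,\ \ell\},\qquad \Xi:=\exp\big(K^2(10+6\ln\ell)\big).$$

We begin with a sampling estimate.

**Lemma 3.2** *Suppose that Assumption 3.1 holds. Let $Z_1,\dots,Z_r$ be independent random points of $\Delta$ with common mean $z$, and let $\hat z_r$ be their average. Then, for every $i$,*

$$\mathbb E\exp\big(|G_i(\hat z_r)-G_i(z)|/\sigma\big)\le2\exp(3K^2/r).$$

**Proof.** The points $z^j:=(Z_1+\dots+Z_j+(r-j)z)/r$ lie in $\Delta$, with $z^0=z$ and $z^r=\hat z_r$. Since $\|z^j-z^{j-1}\|_1\le2\rho/r$, Taylor's formula gives

$$\big|G_i(z^j)-G_i(z^{j-1})-\nabla G_i(z^{j-1})^T(Z_j-z)/r\big|\le2L\rho/r^2 .$$

Given $Z_1,\dots,Z_{j-1}$, the linear term has mean zero and ranges in an interval of length $2L\rho/r$. Applying Hoeffding's lemma $r$ times, we obtain

$$\mathbb E\exp\big(\pm(G_i(\hat z_r)-G_i(z))/\sigma\big)\le\exp\Big(\frac{K^2}{2r}+\frac{2K}{r}\Big)\le\exp(3K^2/r).$$

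Adding the estimates for the two signs completes the proof. $\square$

For fixed $t$, define a probability vector $\pi(z)\in\mathbb R^p$ by

$$\pi_i(z):=\frac{T_i(G_i(z)+td_i)}{\sum_{j=1}^pT_j(G_j(z)+td_j)} .$$

For fixed $z$, the products $\pi_{i_1}(z)\cdots\pi_{i_k}(z)$ sum to one over all $k$-tuples. We need the corresponding sum when $z$ is supported on the tuple itself, so that $z$ changes from term to term.

**Lemma 3.3** *Suppose that Assumption 3.1 holds. Fix $t$, $k\ge1$ and $\omega\in\mathbb R^k$ with $\omega\ge0$ and $\|\omega\|_1\le\rho$. For $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,p\}^k$, put $z_{\mathbf i}:=\sum_j\omega_je_{i_j}$. Then*

$$\sum_{\mathbf i}\prod_{j=1}^k\pi_{i_j}(z_{\mathbf i})\le e^{8k}\,\Xi .$$

**Proof.** We construct a probability distribution on tuples that dominates the summands up to the factor $e^{8k}\Xi$.

Let $r_0:=\lceil K^2/\ell\rceil$ and $r_1:=\lceil K^2\rceil$. Draw independent *positions* $l_1,\dots,l_{r_1}\in\{0,1,\dots,k\}$, where position $j\ge1$ has probability $\omega_j/\rho$. Their distribution does not depend on $\mathbf i$. With the convention $e_{i_0}:=0$, put

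$$\hat z_r:=\frac\rho r\sum_{a=1}^re_{i_{l_a}} .$$

For a fixed sequence $\mathbf l=(l_1,\dots,l_{r_1})$, fill the positions of a tuple as follows. For $r=0,\dots,r_1-1$, do nothing if $l_{r+1}$ is zero or already filled. Otherwise fill position $l_{r+1}$ with an index drawn uniformly if $r<r_0$, and drawn from $\pi(\hat z_r)$ if $r\ge r_0$. Finally, fill all remaining positions independently from $\pi(\hat z_{r_1})$. Each $\hat z_r$ depends only on positions filled earlier. The procedure therefore defines a probability distribution $Q_{\mathbf l}$ on $\{1,\dots,p\}^k$.

Now fix $\mathbf i$, write $z:=z_{\mathbf i}$, and let $\mathbf l$ be random. Put $D_{i,r}:=|G_i(\hat z_r)-G_i(z)|/\sigma$. The Lipschitz property of the functions $\ln T_j$ gives

$$\ln\frac{\pi_i(z)}{\pi_i(\hat z_r)}\le V_{i,r}:=D_{i,r}+\ln\sum_{j=1}^p\pi_j(z)e^{D_{j,r}} .$$

Here $V_{i,r}\ge0$. The points $\rho e_{i_{l_a}}$ have mean $z$, so Lemma 3.2 and Jensen's inequality yield

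$$\mathbb E\,V_{i,r}\le2\ln2+6K^2/r\qquad\text{for every }i.\tag{4}$$

A position filled uniformly contributes at most $\ln p$ to the logarithm below. With $V_{i_0,r}:=0$, we thus have

$$\ln\frac{\prod_j\pi_{i_j}(z)}{Q_{\mathbf l}(\mathbf i)}\le r_0\ln p+\sum_{r=r_0}^{r_1-1}V_{i_{l_{r+1}},r}+\sum_{j=1}^kV_{i_j,r_1}.$$

Since $l_{r+1}$ is independent of $\hat z_r$, estimate (4) applies to every term of both sums. Moreover, $r_0\ln p\le2K^2$, $r_1-1\le K^2$ and $\sum_{r=r_0}^{r_1-1}1/r\le1+\ln\ell$. The expectation of the right-hand side is therefore at most

$$K^2\big(2+2\ln2+6+6\ln\ell\big)+k(2\ln2+6)\le\ln\Xi+8k .$$

By Jensen's inequality, $\prod_j\pi_{i_j}(z_{\mathbf i})\le e^{8k}\,\Xi\;\mathbb E\,Q_{\mathbf l}(\mathbf i)$. Summing over $\mathbf i$ proves the lemma. $\square$

We now use the area formula [14]. For a $C^1$ map $\varphi:\mathbb R^k\to\mathbb R^k$ and a measurable function $h\ge0$, it states that

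$$\int\sum_{y\in\varphi^{-1}(v)}h(y)\,dv=\int h(y)\,|\det\nabla\varphi(y)|\,dy.$$

**Theorem 3.4** *Suppose that Assumption 3.1 holds. Let $\mathcal N$ be the number of solutions of (3) with $z\in\Delta$ and $t=0$, plus the number of breakpoints in $\Delta\times[0,\rho]$. Then $\mathbb E\,\mathcal N\le\exp(C_1K^2\ln\ell)$ for an absolute constant $C_1$.*

**Proof.** A solution with $t=0$ and support $S$, where $|S|=k\ge1$, satisfies $G_S(z)=\xi_S$ and $G_i(z)\ge\xi_i$ for $i\notin S$. Apply the area formula to $z_S\mapsto G_S(z_S,0)$. By Hadamard's inequality, the Jacobian determinant has modulus at most $(L\sqrt k)^k$. Using independence and $f_i\le T_i/\sigma$, we find that the expected number of these solutions is at most

$$\Big(\frac{L\sqrt k}{\sigma}\Big)^k\int\prod_{i\in S}T_i\prod_{i\notin S}(1-T_i)\;dz_S .\tag{5}$$

Here $T_i$ is evaluated at $G_i(z)$, and the integral extends over $z=(z_S,0)\in\Delta$. With $\mu:=\sum_{i=1}^pT_i$ we have $\sum_{i\notin S}T_i\ge\mu-k$. The integrand is therefore at most

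$$\mu^ke^{k-\mu}\prod_{i\in S}\pi_i(z)\le k^k\prod_{i\in S}\pi_i(z).$$

Each set $S$ corresponds to $k!$ tuples, and the admissible vectors $\omega$ in Lemma 3.3 form a set of volume $\rho^k/k!$. Hence the sum of (5) over all $S$ with $|S|=k$ is at most

$$\Big(\frac{L\sqrt k}{\sigma}\Big)^k\frac{k^k\rho^k}{(k!)^2}\,e^{8k}\,\Xi\le\Big(\frac{e^{10}K}{\sqrt k}\Big)^k\Xi ,\tag{6}$$

where we used $k!\ge(k/e)^k$.

For a breakpoint with $z_i=w_i=0$, let $S:=\operatorname{supp}(z)\cup\{i\}$ and $k:=|S|$. The $k$ equations $G_S(z)+td_S=\xi_S$ now have the $k$ unknowns $(z_{S\setminus\{i\}},t)$. The entries of their Jacobian are again bounded by $L$. Thus (5) holds with integration over these unknowns and with $T_j$ evaluated at $G_j(z)+td_j$.

Each pair $(S,i)$ corresponds to $(k-1)!$ tuples with last entry $i$. We apply Lemma 3.3 with $\omega_k=0$, for each $t$. The domain of integration has volume $\rho^k/(k-1)!$. The expected number of breakpoints with $|S|=k$ is therefore at most $k^2$ times the bound (6).

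Finally, $(a/\sqrt k)^k\le\exp(a^2/(2e))$ for all $a>0$, and $\sum_{k\ge1}(1+k^2)2^{-k}=7$. Taking $a=2e^{10}K$ and allowing for the solution $z=0$, we get

$$\mathbb E\,\mathcal N\le1+7\,\Xi\exp(e^{20}K^2).$$

This proves the claim, since $\ln\ell\ge\ln\ln4>0$. $\square$

We return to the game.

**Corollary 3.5** *Suppose that Assumption 2.1 holds, and perturb the game as in Definition 2.2. Then the expected number of NoEs is at most $\Lambda$. So is the expected number of arcs in the chain of Proposition 2.4.*

**Proof.** Take $\rho=6$. The first and second partial derivatives of the map $G$ in (2) are bounded on $\Delta$ by $1+6\beta\le7\beta$. Assumption 3.1 therefore holds with $L=42\beta$ for unconditioned exponential variables with mean $\sigma$, and $K=252\beta\ell/\varepsilon$.

These variables all lie in $[0,\varepsilon]$ with probability at least $1-pe^{-\ell}=1/2$. Conditioning on this event at most doubles $\mathbb E\,\mathcal N$. By Lemma 2.3, all solutions with $t\ge0$ then have $z\in\Delta$. Since the chain has one more arc than it has breakpoints, both claims follow from Theorem 3.4. $\square$

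**Remark 3.6** Corollary 3.5 and Theorem 4.3 below also hold for normal variables with mean $\varepsilon/2$ and variance $\varepsilon^2/(8\ell)$, conditioned to $[0,\varepsilon]$. Before conditioning, each leaves this interval with probability at most $e^{-\ell}$, and $f_i/T_i\le8\ell/\varepsilon$ on $(-\infty,\varepsilon]$. Replacing the tail beyond $\varepsilon$ by an exponential tail of the same mass gives Assumption 3.1 (b) with $\sigma=\varepsilon/(8\ell)$, without changing the conditioned distribution. Uniform noise is not covered. $\Diamond$

## 4 The Global Newton Method

In this section the costs are quadratic and the constraints are linear, so that $\Theta(x)=Mx+q$ and $g(x)=Bx$. We write the perturbed constraints as $a_i^Ty\le b_i$, $i=1,\dots,p$, where the first $n$ are $-y_i\le0$.

Let $D$ be the block diagonal part of $M$, which is symmetric and positive semidefinite. For $\alpha>0$ put

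$$C:=D+\alpha I,\qquad A:=C-M .$$

We choose $\alpha$ so that $A$ is nonsingular, which excludes at most $n$ values, and set $c:=A^{-1}\mathbf 1$. For the perturbed game, the regularized best response map of [17] is

$$y_\alpha(x)=\operatorname{argmin}\Big\{\tfrac12y^TCy+(q-\xi'-Ax)^Ty\ \Big|\ a_i^Ty\le b_i,\ i=1,\dots,p\Big\},$$

where again $\xi'=(\xi_1,\dots,\xi_n)$. The NoEs are the zeros of $F(x):=y_\alpha(x)-x$.

Call $J\subseteq\{1,\dots,p\}$ *independent* if the vectors $a_i$, $i\in J$, are linearly independent. For such a set, the system

$$Cy-Ax+q-\xi'+\sum_{i\in J}\mu_ia_i=0,\qquad a_i^Ty=b_i\quad(i\in J)\tag{7}$$

has a unique solution $(y(x;J),\mu(x;J))$, which is affine in $x$. Define

$$s_i(x;J):=\begin{cases}\mu_i(x;J),&i\in J,\\ b_i-a_i^Ty(x;J),&i\notin J,\end{cases}$$

and let $H_J$ be the Jacobian of $x\mapsto y(x;J)-x$. If $s(x;J)\ge0$, then $y_\alpha(x)=y(x;J)$. The matrices $H_J$ with $s(x;J)\ge0$ form the computable generalized Jacobian $\partial_CF(x)$ of [17].

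**Algorithm 4.1**

(S.0) Set $x^0:=-3c$, $J_0:=\{1,\dots,n\}$ and $k:=0$.

(S.1) If $F(x^k)=0$, stop.

(S.2) Put $H_k:=H_{J_k}$ and $v^k:=\operatorname{adj}(-H_k)F(x^k)$.

(S.3) Let $\tau_k$ be the largest $\tau\ge0$ such that $s(x^k+\tau v^k;J_k)\ge0$ and $\tau\det(-H_k)\le1$. Set $x^{k+1}:=x^k+\tau_kv^k$.

(S.4) If $s_i(x^{k+1};J_k)=0$ for some $i$, obtain $J_{k+1}$ from $J_k$ by adding or deleting $i$. Otherwise set $J_{k+1}:=J_k$. Increase $k$ and go to (S.1).

If $H_k$ is nonsingular, then $v^k$ is $\det(-H_k)$ times the Newton direction $-H_k^{-1}F(x^k)$. This is the sign rule of [8, 25]. The step ends at the next kink of $F$ or at the full Newton step, whichever comes first. As $F(x^k)=y(x^k;J_k)-x^k$, an iteration needs only linear algebra and a ratio test.

The next lemma is a case of the orientation principle of [13]. Write $v_J:=\operatorname{adj}(-H_J)c$.

**Lemma 4.2** *Let $J'=J\cup\{i\}$ be independent, where $i\notin J$. Then there is $\kappa>0$ such that*

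$$\nabla s_i(\cdot\,;J)^Tv_J=-\kappa\,\nabla s_i(\cdot\,;J')^Tv_{J'} .$$

**Proof.** Let the columns of $Z$ be a basis of $\{y\mid a_j^Ty=0,\ j\in J\}$, and let $P:=Z(Z^TCZ)^{-1}Z^T$. Independence of $J'$ gives $\kappa:=a_i^TPa_i>0$. Subtracting the systems (7) for $J$ and $J'$, we obtain

$$y(x;J')=y(x;J)-s_i(x;J')Pa_i,\qquad s_i(x;J)=-\kappa\,s_i(x;J').$$

With $\eta:=\nabla s_i(\cdot\,;J')$, it follows that $H_{J'}=H_J-Pa_i\eta^T$. Now

$$\eta^Tv_J=-\det\begin{pmatrix}-H_J&c\\ \eta^T&0\end{pmatrix},$$

and replacing $H_J$ by $H_{J'}$ only adds multiples of the last row to the other rows. Hence $\eta^Tv_J=\eta^Tv_{J'}$, and the claim follows. $\square$

We can now prove the main result.

**Theorem 4.3** *Let a game with quadratic costs and linear constraints satisfy Assumption 2.1, perturb it as in Definition 2.2, and let $A$ be nonsingular. Then Algorithm 4.1 is almost surely well defined and terminates with a full Newton step at a NoE of the perturbed game. This point is a $3\varepsilon$-NoE of the unperturbed game. The expected number of iterations is at most*

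$$\Lambda=\exp\big(C_0\,\beta^2\varepsilon^{-2}\ell^2\ln\ell\big).$$

**Proof.** Almost surely, the active set at every feasible point is independent. Indeed, for each dependent index set, fix one nontrivial linear relation among its vectors $a_i$. The relation involves some $i>n$. If all these constraints are active at one point, the same relation holds among the $b_i$, which has probability zero. We assume from now on that this independence holds and that $\xi$ is a regular value as in the proof of Proposition 2.4.

The map $\Phi$ is affine on each set $O\times[0,3]$. If $\Gamma_O\ne\emptyset$, regularity implies that the corresponding affine equation defines a line, and $\Gamma_O$ is a segment of it. Associate with $O$ the index set

$$J:=\{i\le n\mid u_i\le0\text{ on }O\}\cup\{i>n\mid u_i\ge0\text{ on }O\}.$$

Its constraints are active on $\Gamma_O$, so it is independent. Write $z=(y,\lambda)$ and substitute $x:=y-tc$. Then $Cy-Ax=My+t\mathbf 1$. Comparison with (7) shows that this substitution maps the line bijectively onto

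$$\{(x,t)\mid y(x;J)-x=tc\},\tag{8}$$

and that it turns the condition $u\in O$ into $s(x;J)\ge0$.

Since (8) is a line, the matrix $(H_J,\,-c)$ has rank $n$. The vector $(v_J,-\det(-H_J))$ lies in its kernel and consists, up to signs, of its maximal minors. This vector is therefore a nonzero direction of (8).

We claim that iteration $k$ starts at the initial point of segment $k$ of the chain, that $J_k$ is the index set of this segment, and that $v_{J_k}$ points along it.

For $k=0$ we have $y=0$ and $t=3$, so that $x=-3c$. Moreover $H_{J_0}=-I$, so $t$ decreases in the direction $v_{J_0}$, as required.

Suppose the claim holds for $k$. Then $F(x^k)=t_kc$ with $t_k>0$, and $v^k=t_kv_{J_k}$. The point $x^k+\tau v^k$ has parameter

$$t=\big(1-\tau\det(-H_k)\big)t_k$$

in (8). The two conditions in (S.3) thus say that $u\in O$ and $t\ge0$. Since the segment does not end at $t=3$, the step ends exactly at its terminal point.

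If $t=0$ there, then $\tau_k\det(-H_k)=1$. The step is then the full Newton step, and $F(x^{k+1})=0$. Otherwise the terminal point is a breakpoint. Exactly one component $s_i(\cdot\,;J_k)$ vanishes there, and it decreases strictly along $v_{J_k}$ by transversality. The next segment has the index set $J_{k+1}$ from (S.4). By Lemma 4.2, $s_i(\cdot\,;J_{k+1})$ increases strictly along $v_{J_{k+1}}$, so this vector points into the next segment. The claim follows.

The number of iterations therefore equals the number of arcs in the chain. Corollary 3.5 and Lemma 2.3 (b) complete the proof. $\square$

The chain is also the path of Lemke's method for the linear complementarity problem (3) with covering vector $d$. Hence the same bound applies to its pivots after initialization.

## 5 Lower Bounds

The factor $\ln\ell$ in (1) arose from the harmonic sum in Lemma 3.3. We show that it is present in the true number of equilibria, and that the dependence on $\varepsilon$ is correct as well.

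We use a theorem of Ball [4]: a central section of codimension $j$ of the unit cube has volume at most $2^{j/2}$. By Brunn's theorem, parallel sections are no larger. Thus the orthogonal projection of a uniform point of the cube onto a $j$-dimensional subspace has density at most $2^{j/2}$.

**Theorem 5.1** *Fix $\varepsilon\in(0,1/2]$. For all sufficiently large $n$, there is a two-player game with quadratic costs and the single shared constraint $\mathbf 1^Tx\le1$ that satisfies Assumption 2.1 with $\beta=1$ and has the following property. After the perturbation of Definition 2.2, its expected number of NoEs is at least*

$$\exp\big(\varepsilon^{-2}\ell^2\ln\ell\,/\,1300\big).$$

**Proof.** We construct a random game and bound the expectation over both the game and $\xi$. Some realization of the game then has the required property. Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute.

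*Step 1: The game.* Put

$$n_0:=\lfloor\sqrt n\rfloor,\qquad k:=\lfloor(16\sigma)^{-2}\rfloor,\qquad R:=\ell^{1/4},\qquad a:=\ln(n_0/k)+R^2/2 .$$

Then $R^4\le9\sqrt k$, $\ln k=o(\ell)$ and $a=(1/2+o(1))\ell$.

Each player has $n_0$ *relevant* variables. All other variables belong to player 1, have constant marginal cost one, and are set to zero below. Attach to each relevant variable an independent standard normal vector $v_i\in\mathbb R^k$. For relevant variables $i,j$ of different players, let

$$W_{ij}:=\tfrac12\sin\big(v_i^Tv_j/\sqrt k\big)+U_{ij},$$

where the $U_{ij}$ are uniform on $[-1/2,1/2]$ and independent of each other and of the $v_i$. All other entries of $W$ are zero. The owner of a relevant variable $x_i$ pays $x_i(\sigma a-(Wx)_i)$. Each cost function is linear in the player's own variables, $\Theta_i(x)=\sigma a-(Wx)_i$ for relevant $i$, and Assumption 2.1 holds.

*Step 2: The probability of a given support.* Let $S=S_1\cup S_2$, where $S_\nu$ consists of $k$ relevant variables of player $\nu$. Define

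$$Y:=\big\{y\in(0,4\sqrt{e/k}\,)^k\ \big|\ |\mathbf 1^Ty-2\sqrt{ek}\,|\le3\big\}.$$

By Chebyshev's inequality, $Y$ fills at least half of the cube in its definition. Hence $\operatorname{vol}Y\ge k^{-k/2}$.

For $y=(y_j)_{j\in S}\in Y\times Y$, let $x_S:=\sigma y$, let $x$ vanish outside $S$, and put $h_i:=\sum_{j\in S}W_{ij}y_j$. Then $\mathbf 1^Tx\le\sqrt e/4+6\sigma<1/2$, so the shared constraint is inactive. The point $x$ is a NoE if $\xi_i=\sigma(a-h_i)$ for $i\in S$ and $\xi_i\le\sigma(a-h_i)$ for all other relevant $i$.

The density of $\xi_i$ at $\sigma s$ is at least $e^{-s}/\sigma$ for $0\le s\le\ell$, and $\Pr(\xi_i>\sigma s)\le e^{-s}$ for all real $s$. Given $v_S:=(v_j)_{j\in S}$, the variables $h_i$ with $i\notin S$ are independent of each other and of $W_{SS}$. Let $\psi_\nu:=\mathbb E[e^{h_i}\mid v_S]$, where $i\notin S$ is a relevant variable of player $\nu$.

Changing variables from $\xi_S$ to $y$, we see that a NoE with support $S$ exists with probability at least $\int_{Y\times Y}\mathbb E\,\Pi(y)\,dy$, where

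$$\Pi(y):=|\det W_{SS}|\ \prod_{i\in S}e^{h_i-a}\,1_{\{|h_i|\le\ell/4\}}\ \prod_{\nu=1}^2\big((1-\psi_\nu e^{-a})^+\big)^{n_0}.$$

*Step 3: A change of measure.* Fix $y\in Y\times Y$ and $\mu\in\mathbb R^k$ with $\|\mu\|=R$. Let $\Pr_\mu$ and $\mathbb E_\mu$ refer to the distribution in which the vectors $v_j$, $j\in S$, have mean $\mu$ and everything else is unchanged. The density of the original distribution with respect to this one is

$$\exp\Big(kR^2-\sum_{i\in S}v_i^T\mu\Big).\tag{9}$$

Let $\bar v$ be the average of the $v_j$, $j\in S$. We claim that, for an absolute constant $C_2$, the following five conditions hold together with $\Pr_\mu$-probability at least $1/2$:

(i) $\|\bar v-\mu\|<3$;

(ii) $\sum_{i\in S}|h_i-v_i^T\mu|\le C_2k$;

(iii) $|h_i|\le\ell/4$ for all $i\in S$;

(iv) $\psi_1,\psi_2\le C_2e^{R^2/2}$;

(v) $|\det W_{SS}|\ge e^{-C_2k}k^k$.

Condition (i) fails with probability at most $1/18$, because $\mathbb E_\mu\|\bar v-\mu\|^2=1/2$.

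For (ii)–(iv), fix a relevant $i$, put $\zeta:=v_i^T\mu$, and let $y'\in Y$ be the part of $y$ that belongs to the other player. Given $v_i$, the terms of $h_i$ are independent, and its conditional mean is

$$\bar h=\chi\sqrt k\,\sin(\zeta/\sqrt k),\qquad \chi:=\frac{\mathbf 1^Ty'}{2\sqrt{ek}}\exp\Big(\frac{1-\|v_i\|^2/k}{2}\Big).$$

The first factor of $\chi$ differs from one by at most $k^{-1/2}$. Hence

$$0<\chi\le2,\qquad|\chi-1|\le2k^{-1/2}+\big|\|v_i\|^2/k-1\big| .$$

Since $\|y'\|^2\le16e$, Hoeffding's lemma gives

$$\mathbb E_\mu\big[e^{|h_i-\bar h|}\mid v_i\big]\le2e^{8e}.\tag{10}$$

Let $i\in S$. Then $\zeta$ is normal with mean and variance $R^2$, and $\|v_i\|^2/k-1$ has $L^2$-norm $O(k^{-1/2})$. From $|\bar h-\zeta|\le|\chi-1||\zeta|+|\zeta|^3/(6k)$ and (10), we get

$$\mathbb E_\mu|h_i-\zeta|=O\big(1+R^2k^{-1/2}+R^6/k\big)=O(1).$$

By Markov's inequality, (ii) fails with probability at most $1/10$ if $C_2$ is large. Moreover, $|\bar h|\le2|\zeta|$ gives $\mathbb E_\mu e^{|h_i|}\le e^{O(R^2)}$. Thus (iii) fails with probability at most $2k\,e^{O(R^2)-\ell/4}=o(1)$.

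Let $i\notin S$. Then $\zeta$ is centered normal with variance $R^2$. If $\|v_i\|^2\ge k(1-R^{-2})$, then $\chi\le1+R^{-2}$. By the chi-square tail bound, the opposite event has probability at most $\exp(-k/(4R^4))$. Using (10), the bound $\bar h\le\chi|\zeta|$, and the Cauchy–Schwarz inequality on that event, we obtain

$$\mathbb E_\mu\psi_\nu\le2e^{8e}\Big(2e^{(R+1/R)^2/2}+\sqrt2\,e^{4R^2-k/(8R^4)}\Big)=O(e^{R^2/2}),$$

because $k\ge R^8/81$. So (iv) fails with probability at most $1/10$ for large $C_2$.

For (v), note that $|\det W_{SS}|=|\det W_{S_1S_2}|\,|\det W_{S_2S_1}|$. Given $v_S$, the rows of either factor are independent and uniform on translates of the unit cube. Let $\delta_j$ be the distance of a row from the span of the $k-j$ preceding rows. A ball of radius $s\sqrt j$ in $\mathbb R^j$ has volume at most $(2\pi e)^{j/2}s^j$. Ball's theorem therefore gives

$$\Pr\nolimits_\mu(\delta_j\le s\sqrt j)\le\min\{1,(6s)^j\}\le6s .$$

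It follows that $\mathbb E_\mu\ln\delta_j\ge\frac12\ln j-3$. Summing over $j$ and over both factors, we find that $k\ln k-\ln|\det W_{SS}|$ has mean $O(k)$. This variable is nonnegative by Hadamard's inequality. Hence (v) fails with probability at most $1/10$ for large $C_2$, and the claim is proved.

*Step 4: Summation.* The sphere of radius $R$ in $\mathbb R^k$ contains at least $(R/6)^{k-1}$ points $\mu$ with mutual distances at least $6$. To see this, take a maximal such set in the $(k-1)$-dimensional ball of radius $R$ and lift it to a hemisphere. The events (i) for these points are disjoint.

Under (iv) we have $\psi_\nu e^{-a}\le C_2k/n_0=o(1)$, so the last product in $\Pi(y)$ is at least $e^{-O(k)}$. Combining (9) with (i)–(v) and summing over the points $\mu$, we obtain

$$\mathbb E\,\Pi(y)\ge(R/6)^{k-1}k^ke^{kR^2-2ka-O(k)}=(R/6)^{k-1}k^k(k/n_0)^{2k}e^{-O(k)} .$$

The set $Y\times Y$ has volume at least $k^{-k}$, and there are $\binom{n_0}{k}^2\ge(n_0/k)^{2k}$ supports $S$. The expected number of NoEs is therefore at least

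$$(R/6)^{k-1}e^{-O(k)}\ge\exp(k\ln\ell\,/\,5).$$

Since $k\ge\ell^2/(257\varepsilon^2)$, the theorem follows. $\square$

Theorem 5.1 concerns the number of equilibria. For the computational effort, a known conditional lower bound applies.

**Remark 5.2** Let $P^1,P^2$ be the payoff matrices of a bimatrix game, with entries in $[0,1]$. The functions

$$\theta_\nu(x):=-(x^1)^TP^\nu x^2-\mathbf 1^Tx^\nu,\qquad g_\nu(x):=2\cdot\mathbf 1^Tx^\nu\qquad(\nu=1,2)$$

satisfy Assumption 2.1 with $\beta=2$. At a $\delta$-NoE we have $\mathbf 1^Tx^\nu\ge1/2-\delta$, since using the remaining capacity lowers the cost by at least $1/2-\mathbf 1^Tx^\nu$. Filling both capacities and doubling the vector thus gives an $O(\delta)$-Nash equilibrium.

Rubinstein [22] proved that, for some constant accuracy, finding an approximate Nash equilibrium of an $n\times n$ game requires time $n^{(\ln n)^{1-o(1)}}$, assuming the exponential time hypothesis for PPAD. For randomized algorithms one assumes the randomized form of this hypothesis. For fixed small $\varepsilon$, the exponent of $n$ in Theorem 4.3 matches this lower bound up to a factor $(\ln n)^{o(1)}$.

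There is no conflict with the hardness result of [7]. There, each payoff entry is perturbed independently. Here, one random amount is added to all payoffs of a pure strategy, so it does not average out when the opponent mixes. $\Diamond$

## 6 Final Remarks

For quadratic games with linear constraints and entrywise bounded data, a small random change of marginal costs and capacities makes the global version of the Newton method of [17] quasi-polynomial in expectation, without monotonicity. The same argument gives the sharp order of the logarithm of the worst-case expected number of normalized equilibria.

The results have several limits. The constant $C_0$ is very large, so the bounds are asymptotic. For approximate equilibria of bimatrix games, the enumeration bound of [19] is smaller by the factor $\ln\ln n$ in the exponent, and we do not know whether Algorithm 4.1 needs this factor. For nonlinear data we have bounded the number of smooth arcs, but not the number of corrector steps needed to follow them. It would also be of interest to have a bound that improves as the game approaches monotonicity.
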